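# LINEAR MODELS ROTATE AND STILL ACCELERATE: THE LIMITS OF THE ROTATION HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature rotation is the price of using one preconditioner on a whole landscape. For general smooth convex objectives on a box, it also sets the number of queries before acceleration becomes possible. We study it for linear models: sums of $n$ convex $C^2$ functions of one linear form each, with bounded Hessian. Their rotation is at most $\sqrt{2n}$, and logistic regression with offsets attains this order until it reaches the rank of the preconditioner algebra. Nevertheless, linear models have no acceleration horizon. In every well-structured geometry, averaging the objective over dilations gives error $O(\Lambda^\circ R^2\log N/N^2)$ on a domain of diameter $2R$, where $\Lambda^\circ$ is the *pointwise* adaptive smoothness. The cost is $O(N)$ products with the data matrix and its transpose, or $O(N)$ rounds of $O(\sqrt N)$ black-box gradient queries. On a box this gives the dimension-free rate $O(L_\infty R^2\log T/T^{4/3})$ after $T$ gradients, below the lower bound for general convex objectives. For deterministic methods on boxes of large dimension, the rate in rounds is optimal up to the logarithm. It also fails as soon as one coordinate of a linear model is minimized out, which restores the lower bound $L_\infty R^2/(N\log N)$. The optimal exponent for sequential black-box queries, between $4/3$ and $2$, remains open.

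## 1 INTRODUCTION

Accelerated adaptive methods pay for curvature through the adaptive smoothness $\Lambda$, the least trace of a preconditioner that dominates every Hessian (Xie et al., 2026; Kovalev, 2026). Anonymous (2026) factors this constant as $\Lambda=\varrho\Lambda^\circ$. The pointwise constant $\Lambda^\circ$ lets the preconditioner depend on the point, and $\varrho$ is the rotation number. That paper shows that convex objectives with $\ell_\infty$-smoothness $L$ and rotation at most $k\ge2$ have deterministic minimax risk

$$LR^2\min\{1/T,\ k/T^2\}$$

on a box, up to a logarithm, for $T\le d$ queries. Its hard functions are smoothed maxima, while binary logistic regression without offsets has rotation one. It leaves open which natural losses rotate. We answer this for losses of the form

$$f(x)=\sum_{j=1}^n\phi_j(\langle a_j,x\rangle),\tag{1}$$

and then ask whether their rotation has to be paid.

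**Linear models rotate.** The largest rotation of (1) has order $\min\{\operatorname{rk}\mathcal K,\sqrt n\}$, where $\operatorname{rk}\mathcal K$ is the rank of the preconditioner algebra (Theorem 3.1). Logistic regression on pairwise comparisons with fixed offsets attains it. For such models the guarantee $\Lambda R^2/T^2$ improves on conditional gradient only after about $\min\{d,\sqrt n\}$ queries.

**Dilation removes the cost.** The curvature of (1) is carried by hyperplanes. A Gaussian cloud meets all hyperplanes that pass near its centre, so $\Lambda^\circ$ bounds their total weight at each distance. Averaging $f$ over dilations about that centre spreads each hyperplane over a slab whose width is proportional to its distance. Each dyadic range of distances then costs $O(\Lambda^\circ)$, and only $O(\log N)$ ranges matter in $N$ iterations. This replaces $\varrho$ by $\log N$ in the accelerated rate (Theorem 4.1).

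**How far this goes.** Least squares shows that only the logarithm can be removed from the rate in rounds. The class cannot be enlarged to *profiles*, the functions obtained by minimizing a linear model over one coordinate (Theorem 5.1). Eliminating a variable exactly can therefore make black-box optimization polynomially slower.

Table 1: Deterministic minimax risk on a box of sufficiently large dimension, in units of $L_\infty R^2$ and up to logarithms. A round is a batch of polynomially many simultaneous queries.

| objectives | $N$ rounds | $T$ sequential queries |
|---|---|---|
| all smooth convex (known) | $N^{-1}$ | $T^{-1}$ |
| linear models | $N^{-2}$ | between $T^{-2}$ and $T^{-4/3}$ |
| profiles of linear models | $N^{-1}$ | $T^{-1}$ |

**Related work.** The first row of Table 1 combines conditional gradient with the lower bounds of Guzmán & Nemirovski (2015) and Diakonikolas & Guzmán (2020). Adaptive acceleration under a common majorant is due to Ene et al. (2021), Xie et al. (2026), Kovalev (2026) and Anonymous (2026). We use the last method as a subroutine. Sherman (2017) and Sidford & Tian (2018) exploit access to the matrix to accelerate $\ell_\infty$ regression, with bounds in terms of matrix norms.

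Several ingredients have precedents. Smoothing by averaging gradients appears in Duchi et al. (2012), with translations where we use dilations. Curvature weights inversely proportional to a distance occur in the logistic bound of Jaakkola & Jordan (2000). Repeatedly solving a recentred surrogate is the pattern of iterative refinement (Adil et al., 2019). To our knowledge, no dimension-free rate faster than $1/T$ in terms of $L_\infty$ alone was known for the class (1).

## 2 LINEAR MODELS AND THEIR CURVATURE

**Geometry.** We use the framework of Xie et al. (2026) and Anonymous (2026). Let $\mathcal K$ be a unital algebra of real $d\times d$ matrices closed under transposition. Its positive semidefinite cone $\mathcal H$ is called *well-structured*. Write $\pi_{\mathcal K}$ for the orthogonal projection onto $\mathcal K$, and put $\|x\|_{\mathcal H}^2=\|\pi_{\mathcal K}(xx^\top)\|_{\rm op}$. The rank $\operatorname{rk}\mathcal K$ is the maximal size of a family of pairwise orthogonal nonzero projections in $\mathcal K$.

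For $M\succeq0$ let $\nu(M)=\min\{\operatorname{Tr}H:H\in\mathcal H,\ H\succeq M\}$. For convex $f\in C^2(\mathbb R^d)$ put

$$\Lambda^\circ(f)=\sup_{x\in\mathbb R^d}\nu(\nabla^2f(x)),\qquad \Lambda(f)=\min\{\operatorname{Tr}H:H\in\mathcal H,\ H\succeq\nabla^2f(x)\ \ \forall x\in\mathbb R^d\},$$

and $\varrho=\Lambda/\Lambda^\circ$, with $0/0=1$. Diagonal geometry has $\|\cdot\|_{\mathcal H}=\|\cdot\|_\infty$ and rank $d$. There $L_\infty\le\Lambda^\circ\le\frac\pi2L_\infty$, where $L_\infty$ is the Lipschitz constant of $\nabla f$ from $\ell_\infty$ to $\ell_1$.

**Linear models.** A *linear model* is a function (1) with convex $\phi_j\in C^2(\mathbb R)$ and $\Lambda^\circ(f)<\infty$. Labels, offsets and sample weights are part of the $\phi_j$. The data matrix $A$ has rows $a_j^\top$.

**The weight of nearby hyperplanes.** Fix a centre $c$, and let the pair $(a,b)$ stand for the hyperplane $\langle a,x-c\rangle=b$. Define a measure on such pairs by

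$$\int\Phi\,d\mu_c=\sum_j\int_{\mathbb R}\Phi(a_j,b)\,\phi_j''(\langle a_j,c\rangle+b)\,db .$$

**Lemma 2.1** (Gaussian probe). Let $Y\succeq0$ satisfy $\pi_{\mathcal K}(Y)\preceq\beta I$, and put $r(a)=\sqrt{a^\top Ya}$. For every linear model, every $c$ and every $s>0$,

$$\int_{|b|\le s\,r(a)}r(a)\,d\mu_c\le5s\beta\Lambda^\circ(f).$$

*Proof.* If $H\in\mathcal H$ dominates $\nabla^2f(x)$, then $\langle\nabla^2f(x),Y\rangle\le\langle H,\pi_{\mathcal K}(Y)\rangle\le\beta\operatorname{Tr}H$. Take $Z\sim N(c,s^2Y)$ and write $r_j=r(a_j)$. Then

$$\beta\Lambda^\circ\ge\mathbb E\langle\nabla^2f(Z),Y\rangle=\sum_{j:r_j>0}r_j^2\int\phi_j''(\langle a_j,c\rangle+b)\,\frac{e^{-b^2/(2s^2r_j^2)}}{\sqrt{2\pi}\,sr_j}\,db .$$

Keep only $|b|\le sr_j$ and use $\sqrt{2\pi e}<5$. □

The probe's direction covariance $Y$ is the same at every location $Z$. This is why the lemma involves no rotation.

## 3 ROTATION: A SQUARE-ROOT LAW

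**Theorem 3.1** (rotation of linear models). Let $\mathcal H$ be well-structured.

(a) Every linear model with $n$ terms has $\varrho\le\min\{\operatorname{rk}\mathcal K,\sqrt{2n}\}$.

(b) For every integer $2\le m\le\operatorname{rk}\mathcal K$ and every $\delta>0$, some logistic regression with offsets,
$$f(x)=\sum_{j=1}^n\log\big(1+e^{\langle a_j,x\rangle+o_j}\big),\qquad n=\binom m2,$$
has $\varrho\ge m/4-\delta$.

Hence the supremum of $\varrho$ over models with at most $n$ terms is within an absolute factor of $\min\{\operatorname{rk}\mathcal K,\sqrt n\}$.

Two effects meet at $\sqrt n$. Linearly independent samples can be most curved at the same point, so they do not rotate. Samples spanning $k$ dimensions have rotation at most $k$. In the example, the samples are the edges of a complete graph. At any point only a forest of edges is curved, but each star is curved somewhere. The proof is in Appendix B.

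## 4 DILATION: ACCELERATION AT THE POINTWISE CONSTANT

Let $X$ be compact and convex, with $\|x-y\|_{\mathcal H}\le2R$ for $x,y\in X$.

**The surrogate.** For a centre $c\in X$ and a horizon $N$, put $K=\lceil128\sqrt N\rceil$ and

$$g(x)=\sum_{k=1}^K\omega_k\,f\big(c+\lambda_k(x-c)\big),\qquad\lambda_k=\frac kK,\qquad\omega_k=\frac{4(K+1-k)^3}{K^2(K+1)^2}.\tag{2}$$

The weights sum to one. Let $\bar\lambda=\sum_k\omega_k\lambda_k$.

**One phase.** Run $N$ iterations of the method of Anonymous (2026, eq. (11)) on $g$. Starting from $z_0=\bar x_0=c$ and $G_0=H_0=0$, with $\gamma_t=2/(t+1)$, it computes

$$\begin{aligned}
\tilde x_t&=(1-\gamma_t)\bar x_{t-1}+\gamma_tz_{t-1},\\
w_t&\in\arg\min_{w\in X}\ t\langle\nabla g(\tilde x_t),w\rangle+\tfrac12\|w-z_{t-1}\|_{H_{t-1}}^2,\\
\bar x_t&=(1-\gamma_t)\bar x_{t-1}+\gamma_tw_t,\qquad u_t=t\big(\nabla g(\bar x_t)-\nabla g(\tilde x_t)\big),\\
G_t&=G_{t-1}+\pi_{\mathcal K}(u_tu_t^\top),\qquad H_t=G_t^{1/2}/(\sqrt2R),\\
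z_t&\in\arg\min_{z\in X}\ t\langle\nabla g(\bar x_t),z\rangle+\tfrac12\|z-z_{t-1}\|_{H_{t-1}}^2+\tfrac12\|z-w_t\|_{H_t-H_{t-1}}^2 .
\end{aligned}\tag{3}$$

Ties are broken by any fixed rule. The phase returns the new centre $c^+=c+\bar\lambda(\bar x_N-c)$.

**The method.** Query any $x\in X$, and let $c_0$ minimize $\langle\nabla f(x),\cdot\rangle$ over $X$. Stage $i=1,2,\dots$ runs sixteen consecutive phases with $N=2^i$, starting at $c_{i-1}$ and ending at $c_i$.

**Theorem 4.1** (linear models have no horizon). Let $\mathcal H$ be well-structured and $f$ a linear model. For $N=2^i\ge2$,

$$f(c_i)-\min_Xf\le10^5\,\frac{\Lambda^\circ(f)R^2\log_2N}{N^2}.$$

Computing $c_i$ takes at most $64N$ rounds, each of at most $\lceil128\sqrt N\rceil$ simultaneous gradient queries in $X$.

The method needs no smoothness constant and no access to the representation (1). We have not optimized the numerical constants.

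**Corollary 4.2** (two cost models). For a linear model and $T\ge2$, the method reaches error

(a) $O(\Lambda^\circ R^2\log T/T^{4/3})$ with $T$ sequential gradient queries;

(b) $O(\Lambda^\circ R^2\log T/T^2)$ with $T$ products by $A$ or $A^\top$, when the scalar derivatives $\phi_j'$ can be evaluated.

In diagonal geometry both bounds hold with $L_\infty$ in place of $\Lambda^\circ$.

*Proof.* The total number of queries is $O(N^{3/2})$, which gives (a). For (b), $\nabla g(x)=A^\top y$ with
$$y_j=\sum_k\omega_k\lambda_k\,\phi_j'\big((Ac)_j+\lambda_k(A(x-c))_j\big).$$
A round therefore costs at most three products and $nK$ scalar evaluations. For $T$ below an absolute constant, return $c_0$, whose error is at most $2\Lambda^\circ R^2$ (Appendix C). □

**Why $\sqrt N$ dilations.** The finite average in (2) turns a jump of the gradient into a staircase, with an error of order $K^{-2}$ in function value. Acceleration accumulates such errors over $N$ iterations (cf. Devolder et al., 2014). The decay of $\omega_k$ near $\lambda=1$ makes this error proportional to the current optimality gap, so $K^2$ of order $N$ suffices.

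## 5 LIMITS: ONE ELIMINATED VARIABLE RESTORES THE HORIZON

We now work in diagonal geometry on $X=[-R,R]^d$. A method makes $N$ rounds of queries anywhere in $\mathbb R^d$ and then outputs a point of $X$. A query returns the value and the gradient.

**Theorem 5.1** (lower bounds). Let $L,R>0$. Consider a deterministic method with $N\ge1$ rounds and at most $Q$ queries in total, in dimension $d\ge(N+1)(Q+2)$.

(a) There is a least-squares objective with $n=N+Q+1$ and $\Lambda\le L$ on which the error is at least
$$\frac{LR^2}{8(N+1)^2}.$$
This holds even if the method knows the $\phi_j$ and may use its queries for products by $A$ and $A^\top$.

(b) There is a linear model $F$ on $\mathbb R^{d+1}$ with $(N+1)^2+1$ terms and $\Lambda^\circ(F)\le L$ for which the following holds. The profile $f(x)=\min_{|s|\le R}F(x,s)$ is convex and $C^1$ with $L_\infty(f)\le L$, and the method's error on $f$ is at least
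$$\frac{LR^2}{288(N+2)(5+2\ln(N+1))}.$$

Part (a) adapts the classical argument of Nemirovski (1992) to the box. It shows that Theorem 4.1 and Corollary 4.2(b) are optimal in rounds and products, respectively, up to the logarithm.

The rate in (b) is known for general convex functions. What is new is that it occurs this close to the linear models. The functions $F$ and $f$ describe the same minimization problem. Gradients of $F$ solve it at rate $\log N/N^2$, whereas gradients of $f$ cannot guarantee better than order $1/(N\log N)$. In the construction, querying $F$ at a low value of $s$ exposes many hidden directions at once, and minimizing over $s$ removes that option.

## 6 DISCUSSION

Rotation determines the horizon over all convex functions, but large rotation does not make a class of losses slow. Linear models reach a constant fraction of the largest possible rotation and still accelerate. Their profiles do not. Log-sum-exp is itself a profile, $\log\sum_ie^{x_i}=\min_s\{s-1+\sum_ie^{x_i-s}\}$, of a model with unbounded curvature. Theorem 5.1(b) shows that the horizon persists when the model before elimination is smooth.

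**Open problems.** (i) For sequential black-box queries we prove only that the optimal exponent lies in $[4/3,2]$. (ii) We do not know whether the logarithm in Theorem 4.1 is needed. (iii) Our upper bounds do not cover general terms depending on several linear forms, as in softmax regression.

## A AUXILIARY RESULTS

We use the following results of Anonymous (2026), cited with that paper's numbering.

**Fact A.1** (geometry; Lemmas B.1, C.1 and C.5 with its proof, Theorems 3.1 and 4.1).

(a) The projection $\pi_{\mathcal K}$ is positive and self-adjoint, and $\pi_{\mathcal K}(BMB)=B\pi_{\mathcal K}(M)B$ for $B\in\mathcal H$. The cone $\mathcal H$ is closed under square roots and pseudoinverses.

(b) The function $\nu$ is sublinear and continuous. It is monotone by definition.

(c) The gradient of $f$ is $\Lambda^\circ$-Lipschitz from $\|\cdot\|_{\mathcal H}$ to the dual norm, and $\varrho\le\operatorname{rk}\mathcal K$. For convex $f$ in diagonal geometry, $\Lambda^\circ\le\frac\pi2L_\infty$.

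(d) There are orthonormal vectors $e_1,\dots,e_{\operatorname{rk}\mathcal K}$ and numbers $\kappa_i>0$ such that $\nu(e_ie_i^\top)=\kappa_i$ and $\operatorname{Tr}H\ge\sum_i\kappa_i\,e_i^\top He_i$ for all $H\in\mathcal H$. In diagonal geometry these are the coordinate vectors, with $\kappa_i=1$.

In diagonal geometry we also use $\nu(aa^\top)\le\|a\|_1^2$, which follows from $aa^\top\preceq\|a\|_1\operatorname{diag}(|a|)$.

**Fact A.2** (the inner method; eqs. (29), (31) and Steps 2–3 of the proof of Theorem 5.1). Run (3) on a convex $C^1$ function $g$. Put $v_t=w_t-z_{t-1}$, $\alpha_t=u_t^\top H_t^+u_t$ and $\Gamma_t=t(t+1)/2$. All iterates lie in $X$, and $u_t\in\operatorname{range}H_t$. For every $\tau\ge1$ and $y\in X$,

$$\Gamma_\tau\big(g(\bar x_\tau)-g(y)\big)\le2\sqrt2R\operatorname{Tr}G_\tau^{1/2}+\frac12\sum_{t\le\tau}\big(\alpha_t-\|v_t\|_{H_t}^2\big),\qquad\sum_{t\le\tau}\alpha_t\le2\sqrt2R\operatorname{Tr}G_\tau^{1/2}.$$

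## B PROOF OF THEOREM 3.1

Discard terms with $a_j=0$. Write $f_J$ for the sum of the terms indexed by $J$, and $\Lambda^\circ=\Lambda^\circ(f)$. We may assume $\Lambda^\circ>0$. Note that $\nabla^2f_J\preceq\nabla^2f$, and that $\Lambda$ is subadditive.

*Step 1: independent samples.* Suppose the $a_j$, $j\in J$, are linearly independent. Put $M=\sum_{j\in J}(\sup\phi_j'')\,a_ja_j^\top$. The values $\langle a_j,x\rangle$ can be prescribed independently, so $M$ is a limit of Hessians of $f_J$. It also dominates all of them. Hence $\Lambda(f_J)\le\nu(M)\le\Lambda^\circ$.

*Step 2: samples of low rank.* Suppose the $a_j$, $j\in J$, span $k$ dimensions. We use the determinant argument of Kiefer & Wolfowitz (1960). The closed convex hull $\mathcal C$ of the Hessians of $f_J$ is compact, and $\nu\le\Lambda^\circ$ on it. Restrict all matrices to the span $V$ of their ranges, which we may assume is nonzero. Some member of $\mathcal C$ is invertible on $V$.

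Let $B\in\mathcal C$ maximize the determinant on $V$. First-order optimality gives $\operatorname{Tr}(B^{-1}M)\le\dim V\le k$ for every $M\in\mathcal C$. Thus $M\preceq kB$, and $\Lambda(f_J)\le k\Lambda^\circ$.

*Step 3: remove bases.* Repeatedly remove a maximal independent subset of the remaining samples. Let $k_1,k_2,\dots$ be the sizes of these subsets, continued by zeros. After $t$ removals the remainder has rank $k_{t+1}$, so Steps 1 and 2 give $\varrho\le t+k_{t+1}$. With $p=\lceil\varrho\rceil$ it follows that $k_{t+1}\ge p-t$. Summing gives $n\ge p(p+1)/2$. Together with Fact A.1(c), this proves (a).

*Step 4: the example.* Take $e_i,\kappa_i$ from Fact A.1(d), and number the edges of the complete graph on $\{1,\dots,m\}$ by $j=1,\dots,n$. If edge $j$ joins $i<i'$, put

$$a_j=e_i/\sqrt{\kappa_i}-e_{i'}/\sqrt{\kappa_{i'}},\qquad o_j=D\,2^j,$$

where $D>0$ will be large. Fact A.1(b) gives $\nu(a_ja_j^\top)\le4$.

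Around a cycle, the signed sum of the logits $\langle a_j,x\rangle+o_j$ equals a signed sum of distinct offsets. Its absolute value is therefore at least $D$. So at every $x$, the edges whose logit has absolute value below $D/m$ form a forest. The logistic curvature at a logit $y$ is at most $\min\{1/4,e^{-|y|}\}$, whence

$$\Lambda^\circ\le m-1+4ne^{-D/m}.$$

For each vertex $i$, some $x$ makes the logits of all $m-1$ incident edges vanish. Every common majorant $H$ thus satisfies $e_i^\top He_i\ge(m-1)/(4\kappa_i)$. Fact A.1(d) gives $\Lambda\ge m(m-1)/4$. Taking $D$ large proves (b). □

## C PROOF OF THEOREM 4.1

Fix one phase and translate so that $c=0$. Let $x^*$ minimize $f$ on $X$, and put $f^*=f(x^*)$, $\Delta=f(0)-f^*$ and $\mu=\mu_0$.

The weights are decreasing and satisfy

$$\frac{(K+1-k)^3}{K^4}\le\omega_k\le\frac{4(K+1-k)^3}{K^4}\le\frac4K.\tag{4}$$

The formula for the sum of fourth powers gives

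$$\sum_{i\le K}i^4=\frac{K(K+1)(2K+1)(3K^2+3K-1)}{30}\le\frac45(K+1)\sum_{i\le K}i^3,$$

and hence $\bar\lambda\ge1/5$. By convexity and Jensen's inequality,

$$g(x^*)-f^*\le\tfrac45\Delta,\qquad f(c^+)\le g(\bar x_N).\tag{5}$$

For $b\ne0$ define

$$S_b(y)=\sum_k\omega_k\lambda_k\mathbf 1\{\lambda_ky/b>1\},\qquad\chi_b(y)=\begin{cases}1-b/y&\text{if }y/b>1,\\0&\text{otherwise.}\end{cases}$$

Writing each increment of $\phi_j'$ as an integral of $\phi_j''$ gives

$$\nabla g(x)=\bar\lambda\nabla f(0)+\int\operatorname{sgn}(b)\,S_b(\langle a,x\rangle)\,a\,d\mu .\tag{6}$$

The function $\operatorname{sgn}(b)S_b$ is nondecreasing. Also $0\le S_b\le1$, and $S_b(y)=0$ when $|y|\le|b|$.

### C.1 Three lemmas

**Lemma C.1** (the staircase). For $b\ne0$ and all $y,y'\in\mathbb R$,

$$|S_b(y)-S_b(y')|\le\frac{4|y-y'|}{|b|}+\frac{16}K\chi_b(y)^3+\frac{128}{K^4}.$$

*Proof.* By symmetry assume $b>0$. The jumps of $S_b$ are at the points $bK/k$. They are at least $b/K$ apart, and jump $k$ has size at most $\omega_k\le4/K$. If $J\ge1$ indicators differ between $y$ and $y'$, then $(J-1)b/K\le|y-y'|$. Any $J-1$ of these jumps therefore contribute at most $4|y-y'|/b$.

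The indicators equal to one at $y$ have indices $k_0+1,\dots,K$, where $K-k_0\le K\chi_b(y)+1$. One of the indicators that change has index $k_0$ or $k_0+1$. By (4), its jump is at most $4(K\chi_b(y)+2)^3/K^4$. Finally, use $(p+q)^3\le4p^3+4q^3$ for $p,q\ge0$. □

**Lemma C.2** (the gap bounds the staircase error). For $x\in X$,

$$\int\chi_b(\langle a,x\rangle)^6\,|b|\,d\mu\le5\Delta+8\big(g(x)-f^*\big).$$

*Proof.* Put $h(\theta)=f(\theta x)-f^*$, which is convex and nonnegative on $[0,1]$. Let $\psi(\theta)=\theta(1-\theta)^6$. Substituting $b=\theta\langle a,x\rangle$ and integrating by parts twice shows that the left side equals

$$\int_0^1\psi h''=h(0)+\int_0^1\psi''h .$$

Here $h(0)=\Delta$ and $\psi''\le30\theta(1-\theta)^4\le\frac{15}2(1-\theta)^3$. With $\lambda_0=0$, convexity of $h$ and (4) give

$$\int_{\lambda_{k-1}}^{\lambda_k}(1-\theta)^3h\,d\theta\le\frac{\omega_k}2\big(h(\lambda_{k-1})+h(\lambda_k)\big).$$

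Because the weights decrease, the sum over $k$ is at most $\Delta/2+g(x)-f^*$. The claim follows. □

**Lemma C.3** (a probe certifies the error). For every $\tau\le N$ there are vectors $q_1,\dots,q_\tau$ with $\pi_{\mathcal K}(\sum_tq_tq_t^\top)\preceq32R^2I$ and

$$\Gamma_\tau\big(g(\bar x_\tau)-g(x^*)\big)\le\sum_{t\le\tau}\langle u_t,q_t-v_t\rangle .$$

*Proof.* Since $u_t\in\operatorname{range}H_t$, we have $\langle u_t,v_t\rangle\le\frac12\alpha_t+\frac12\|v_t\|_{H_t}^2$. Fact A.2 then bounds the left side by

$$4\sqrt2R\operatorname{Tr}G_\tau^{1/2}-\sum_{t\le\tau}\langle u_t,v_t\rangle .$$

Let $B=(G_\tau^{1/2})^+\in\mathcal H$ and $q_t=4\sqrt2R\,Bu_t$. By Fact A.1(a),

$$\sum_t\langle u_t,Bu_t\rangle=\langle B,G_\tau\rangle=\operatorname{Tr}G_\tau^{1/2},\qquad\pi_{\mathcal K}\Big(\sum_tq_tq_t^\top\Big)=32R^2\,BG_\tau B\preceq32R^2I .\qquad\square$$

### C.2 One phase contracts the gap

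**Proposition C.4.** If $N\ge2$ is a power of two, then

$$f(c^+)-f^*\le\frac78\Delta+\frac{6000\,\Lambda^\circ R^2\log_2N}{N^2}.$$

*Proof.* Put $\varepsilon_t=g(\bar x_t)-g(x^*)$ and $E=40\Lambda^\circ R^2$. Fix $\tau\le N$ and take $q_t$ from Lemma C.3. In Steps 1–4 all sums run over $t\le\tau$.

*Step 1: a Gaussian adapted to the run.* Let

$$Y=\sum_tq_tq_t^\top+\frac1N\sum_t\big(\bar x_t\bar x_t^\top+\tilde x_t\tilde x_t^\top\big),\qquad r=r(a)=\sqrt{a^\top Ya}.$$

The origin and all iterates lie in $X$, so $\pi_{\mathcal K}(Y)\preceq40R^2I$. Lemma 2.1 gives

$$\int_{|b|\le sr}r\,d\mu\le5sE\qquad\text{for all }s>0.\tag{7}$$

Write $P_t=|\langle a,q_t\rangle|$ and $V_t=|\langle a,v_t\rangle|$. The definition of $Y$ and Cauchy–Schwarz give

$$\sum_tP_t^2\le r^2,\qquad\sum_ttP_t\le N^{3/2}r,\qquad|\langle a,\bar x_t\rangle|,\ |\langle a,\tilde x_t\rangle|\le N^{1/2}r .\tag{8}$$

*Step 2: the error as an integral over hyperplanes.* Put $D_t=|S_b(\langle a,\bar x_t\rangle)-S_b(\langle a,\tilde x_t\rangle)|$. We have $\bar x_t-\tilde x_t=\gamma_tv_t$, and $\operatorname{sgn}(b)S_b$ is nondecreasing. So (6) gives $\langle u_t,v_t\rangle=\int tD_tV_t\,d\mu$ and $\langle u_t,q_t\rangle\le\int tD_tP_t\,d\mu$. Hence

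$$\Gamma_\tau\varepsilon_\tau\le\int\sum_ttD_t(P_t-V_t)\,d\mu .\tag{9}$$

*Step 3: far and near hyperplanes.* If $|b|>N^{1/2}r$, every $D_t$ vanishes by (8). On $|b|\le N^{-3/2}r$, use $D_t\le1$. By (7) and (8), this region contributes at most $5E$ to (9).

*Step 4: the remaining scales.* Let $\Omega=\{N^{-3/2}r<|b|\le N^{1/2}r\}$. It is the union of $2\log_2N$ shells $sr/2<|b|\le sr$. On each shell $r^2/|b|\le2r/s$, so (7) gives

$$\int_\Omega\frac{r^2}{|b|}\,d\mu\le20E\log_2N.\tag{10}$$

Write $\chi_t=\chi_b(\langle a,\bar x_t\rangle)$. Lemma C.1 and $t\gamma_t\le2$ give

$$tD_t\le\frac{8V_t}{|b|}+\frac{16t}K\chi_t^3+\frac{128t}{K^4}.$$

Multiply by $(P_t-V_t)_+$. In the first term use $8V_t(P_t-V_t)_+\le2P_t^2$. In the other two use $(P_t-V_t)_+\le P_t$, and apply the arithmetic–geometric mean inequality to the second. This yields

$$tD_t(P_t-V_t)\le\frac{3P_t^2}{|b|}+\frac{64t^2}{K^2}\chi_t^6|b|+\frac{128tP_t}{K^4}.$$

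Now sum over $t$ and integrate over $\Omega$.

- The first term contributes at most $60E\log_2N$, by (8) and (10).
- In the second, $\int\chi_t^6|b|\,d\mu\le13\Delta+8\varepsilon_t$, by Lemma C.2 and (5).
- The third contributes at most $640N^2E/K^4\le E$, by (7) and (8).

Together with Step 3,

$$\Gamma_\tau\varepsilon_\tau\le66E\log_2N+\frac{64}{K^2}\sum_{t\le\tau}t^2(13\Delta+8\varepsilon_t).\tag{11}$$

*Step 5: close the recursion.* Let $M=\max\{0,\max_{t\le N}\Gamma_t\varepsilon_t\}$. Then $t^2\varepsilon_t\le2M$. Also $\sum_{t\le N}t^2\le N\Gamma_N$ and $64N/K^2\le1/256$. Since (11) holds for every $\tau\le N$,

$$M\le66E\log_2N+\tfrac{13}{256}\Gamma_N\Delta+\tfrac1{16}M .$$

Thus $M\le71E\log_2N+\Gamma_N\Delta/15$, and $\varepsilon_N\le142E\log_2N/N^2+\Delta/15$. By (5), $f(c^+)-f^*\le\frac45\Delta+\varepsilon_N$. The claim follows from $\frac45+\frac1{15}<\frac78$ and $142\cdot40<6000$. □

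### C.3 The stages

Let $\Delta_i=f(c_i)-f^*$. Smoothness and the choice of $c_0$ give

$$f(c_0)\le f(x)+\langle\nabla f(x),x^*-x\rangle+2\Lambda^\circ R^2\le f^*+2\Lambda^\circ R^2 .$$

Since $(7/8)^{16}<1/8$, sixteen applications of Proposition C.4 give

$$4^i\Delta_i\le\tfrac12\,4^{i-1}\Delta_{i-1}+48000\,i\,\Lambda^\circ R^2 .$$

By induction, $4^i\Delta_i\le10^5\,i\,\Lambda^\circ R^2$ for $i\ge1$.

Each gradient of $g$ takes one round of $K$ queries, and these lie in $X$ by convexity. The number of rounds through stage $i$ is $1+32\sum_{l=1}^i2^l\le64\cdot2^i$. This proves Theorem 4.1. □

## D PROOF OF THEOREM 5.1

By scaling we may take $R=1$. Put $m=N+1$, and treat the output as the only query of round $m$.

*Step 1: hidden directions.* Reserve $m$ disjoint blocks of $Q+2$ coordinates. After the method submits round $t$, choose $\xi_t$ supported on block $t$, with $\|\xi_t\|_1=1$, and orthogonal to all points of $\mathbb R^d$ submitted so far. There are at most $Q+1$ such points, so this is possible. Every point $x$ submitted in round $t$ then satisfies

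$$\langle\xi_k,x\rangle=0\qquad\text{for all }k\ge t.\tag{12}$$

The map $x\mapsto(\langle\xi_t,x\rangle)_{t\le m}$ sends $X$ onto $[-1,1]^m$. In both parts we check that the answers in round $t$ depend only on choices already made. The transcript is then consistent with one final objective.

*Step 2: least squares.* Fix a unit vector $\eta_1\in\mathbb R^n$. After round $t\le N$ is submitted, choose a unit vector $\eta_{t+1}$ orthogonal to $\eta_1,\dots,\eta_t$ and to all vectors submitted so far for multiplication by $A^\top$. With $\xi_0=0$, put

$$A=\sum_{t=1}^m\eta_t(\xi_t-\xi_{t-1})^\top,\qquad f(x)=\frac L{8m}\|Ax-\eta_1\|_2^2 .$$

By (12) and the choice of the $\eta_k$, all products, values and gradients requested in round $t$ involve only indices up to $t$. Moreover $\nabla^2f\preceq\frac Lm\sum_t\xi_t\xi_t^\top$, so $\Lambda\le L$.

A point of $X$ with all $\langle\xi_t,x\rangle=1$ has value zero. At the output $\langle\xi_m,x\rangle=0$, so the $m$ coefficients of $Ax-\eta_1$ in the orthonormal family $(\eta_t)$ sum to $-1$. Their squares sum to at least $1/m$. This proves (a).

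*Step 3: the model behind the profile.* Let $\delta=1/(4(m+1))$, $s_t=-t\delta$ and $\theta_j=1+j/m$. Let $\rho\in C^2(\mathbb R)$ vanish on $(-\infty,0]$, with $\rho''$ the tent function of height $2/\delta$ supported on $[0,\delta]$. Then $\rho\ge0$, $\rho'\ge0$, and $\rho'=1$ on $[\delta,\infty)$. Define

$$F(x,s)=s+\frac1m\sum_{t=1}^m\sum_{j=1}^m\rho\big(\langle\xi_t,x\rangle-\theta_j(s-s_t)\big).$$

This is a linear model with $m^2+1$ terms.

*Step 4: its pointwise constant.* For fixed $t$, the $m$ arguments of $\rho$ are spaced $|s-s_t|/m$ apart. The fraction of them lying in $[0,\delta]$ is at most $1/m+\min\{1,\delta/|s-s_t|\}$. Since the $s_t$ are $\delta$ apart, these fractions sum over $t$ to at most $5+2\ln m$. Each feature $(\xi_t,-\theta_j)$ has $\ell_1$ norm at most $3$. Therefore

$$\Lambda^\circ(F)\le9\cdot\frac2\delta\,(5+2\ln m)=72(m+1)(5+2\ln m)=:L_0 .$$

The profile $f(x)=\min_{|s|\le1}F(x,s)$ is convex. For any minimizer $s$ at $x$,

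$$f(x+h)\le F(x+h,s)\le f(x)+\langle\nabla_xF(x,s),h\rangle+\tfrac12L_0\|h\|_\infty^2 .$$

For a convex function, this bound at every $x$ implies that $f$ is $C^1$, with $\nabla f(x)=\nabla_xF(x,s)$ and $L_\infty(f)\le L_0$.

*Step 5: one direction per round.* Let $x$ be submitted in round $t$. If $s\le s_{t+1}$, then (12) makes every argument in group $t$ at least $\delta$. The other groups contribute nonpositive terms to $\partial_sF$, so

$$\partial_sF(x,s)\le1-\frac1m\sum_j\theta_j<0 .$$

All minimizers in $s$ therefore lie in $[s_{t+1},1]$. On that interval every argument in a group $k>t$ is nonpositive, by (12). These groups contribute neither value nor gradient, so the answer depends only on $\xi_1,\dots,\xi_t$.

*Step 6: the error.* Since $F(x,s)\ge s$, Step 5 shows that the output has value at least $s_{m+1}=-1/4$. Now choose $x\in X$ with all $\langle\xi_t,x\rangle=-1$, and take $s=-1/2$. Every argument of $\rho$ is then nonpositive, because $\theta_j\le2$. Hence $\min_Xf\le-1/2$, and the error is at least $1/4$. Multiplying $F$ by $L/L_0$ proves (b). □
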